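# The Diagonal Form Factor: From Long Times Back to the Periodic Orbits of Two-Dimensional Anosov Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal part of the spectral form factor is commonly replaced by a trace of the Perron-Frobenius operator, which alters only the weights of repeated orbits. The information lost in this step is examined. For $C^\infty$ symplectic Anosov maps of the two-torus, the diagonal form factor at long times determines the period and the multiplier of every periodic orbit, whereas all Perron-Frobenius traces can stay fixed while the multipliers vary. For $C^\infty$ volume-preserving Anosov maps in any dimension, its long-time values determine its short-time values, and the modified zeta function of Agam, Altshuler and Andreev has infinitely many branch points and a natural boundary. For $C^\infty$ volume-preserving Anosov flows one branch point is found. The natural boundary is also established for geodesic flows on compact hyperbolic surfaces.

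---

Two classical quantities are used to describe the non-universal correlations of quantum levels. In a disordered grain the relevant one is the return probability, which is the trace of the diffusion propagator [1]. In a chaotic system it is the diagonal part of a double sum over periodic orbits [2]. Agam, Altshuler and Andreev [3] connected the two. They summed the diagonal terms into a function $\tilde Z$, a product of exponentiated dilogarithms. For very unstable orbits $\tilde Z$ is approximately the dynamical zeta function $Z$, and this allowed them to put the Perron-Frobenius (PF) operator in the place of the diffusion operator. The two functions differ only in the weight of the $r$-th repetition of an orbit, which is $1/r^2$ in $\ln\tilde Z$ and $1/r$ in $\ln Z$. In this letter we ask what $\tilde Z$ knows about the dynamics that $Z$ does not.

The mismatch of the weights is familiar. It separates the periodic orbit calculation [4] from the ballistic $\sigma$ model [5], as Zirnbauer pointed out [6], and descriptions through relaxation rates alone remain in use [7]. The function $Z$ is well understood: for a $C^\infty$ Anosov map, $1/Z$ is entire and its zeros are the inverse PF eigenvalues [8]. It is also a weak invariant, since there are nonlinear maps with the PF spectrum of a linear one [9].

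It is known that the stability of an orbit can be extracted from a trace formula when its repetitions are separated in time from all other orbits [10]. This does not help for a map. There, exponentially many orbits share each period, and the form factor supplies one number for all of them. We show that, for $C^\infty$ symplectic Anosov maps of the two-torus, these numbers nevertheless determine all the multipliers. We know of no earlier result of this kind, or of a description of the singularities of $\tilde Z$ for general Anosov maps.

Until flows are taken up at the end, $f$ is a $C^\infty$ Anosov diffeomorphism of a compact connected manifold of dimension $N$ that preserves a smooth volume. Such a map is mixing. A primitive periodic orbit $p$ has period $T_p$ and monodromy matrix $M_p$, and we put $w_p(r)=|\det(M_p^r-I)|^{-1}$. The diagonal form factor is

$$K(n)=\sum_{p:\;T_p|n}T_p^2\,w_p(n/T_p). \tag{1}$$

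The trace formula gives this value for $|\mathrm{tr}\,U^n|^2$, with $U$ the quantized map, when cross terms between distinct orbits are dropped. All our statements concern the classical sum (1), and nothing is claimed about the cross terms. The two zeta functions are

$$\ln\tilde Z(x)=\sum_{p,r}\frac{x^{rT_p}}{r^2}w_p(r)=\sum_{n\ge1}\frac{K(n)}{n^2}x^n,\qquad \ln Z(x)=\sum_{p,r}\frac{x^{rT_p}}{r}w_p(r). \tag{2}$$

With $x=e^{is}$ they are the functions of Ref. [3] for a system with integer periods. The perturbative correlator is proportional to $\Re\sum_nK(n)e^{isn}$, and the amplitude proposed there for the oscillatory term is $\mathcal D(s)\propto|\tilde Z(e^{is})|^2$.

We need a sequence of classical rates. For an invariant probability measure $\mu$, let $H_\mu$ be its entropy and $\lambda_\mu$ the mean logarithm of the unstable Jacobian. Define

$$\sigma_d=\min_\mu\,(\lambda_\mu-H_\mu/d),\qquad \chi=\min_\mu\lambda_\mu . \tag{3}$$

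For a fixed point $\xi$ of $f^n$, let $J_\xi\ge e^{n\chi}$ be the modulus of the product of the expanding eigenvalues of $Df^n_\xi$. We use three standard facts [11,12]. The measure attaining $\sigma_d$ has positive entropy. For $d=1$ it is the volume, for which both $\lambda_\mu$ and $H_\mu$ equal the Kolmogorov-Sinai entropy $H_{KS}$. Finally,

$$\sum_{f^n\xi=\xi}J_\xi^{-d}=e^{-nd\sigma_d}\,[1+O(\theta_d^n)],\qquad \theta_d<1 . \tag{4}$$

Inserting the minimizer for $d+1$ into the definition of $\sigma_d$ gives $\sigma_d<\sigma_{d+1}$. Since the entropies are bounded, we have

$$0=\sigma_1<\sigma_2<\cdots\to\chi,\qquad \sigma_2\le H_{KS}/2 . \tag{5}$$

The analysis starts by writing $K$ in terms of the sums

$$\tau_d(n)=\sum_{f^n\xi=\xi}\frac1{|\det[(Df^n_\xi)^d-I]|}=\sum_{T_p|n}T_p\,w_p(dn/T_p), \tag{6}$$

of which $\tau_1(n)$ is the PF trace. Let

$$c_d=\frac1{d^2}\prod_{q|d}(1-q),\qquad\text{so that}\qquad\sum_{d|r}d\,c_d=\frac1r . \tag{7}$$

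Here and below $q$ denotes a prime. The identity in (7) holds because both sides are multiplicative in $r$ and the sum telescopes when $r$ is a prime power. It gives $K(n)=n\sum_{d|n}d\,c_d\,\tau_d(n/d)$, or

$$\tilde Z(x)=\prod_{d\ge1}Z_d(x^d)^{c_d},\qquad \ln Z_d(y)=\sum_{n\ge1}\frac{\tau_d(n)}{n}y^n . \tag{8}$$

The first factor is $Z_1=Z$.

**Lemma 1.** *Each $Z_d$ is meromorphic in the whole plane. It has no zeros or poles for $|y|<e^{d\sigma_d}$, and it has a simple pole at $y=e^{d\sigma_d}$.*

*Proof.* For a fixed point $\xi$ of $f^n$, let $\nu_1,\dots,\nu_{N_u}$ be the reciprocals of the expanding eigenvalues of $Df_\xi^n$, and let $\nu_{N_u+1},\dots,\nu_N$ be the contracting ones. By hyperbolicity, $|\nu_i|\le e^{-\kappa n}$ with a fixed $\kappa>0$. The list is closed under complex conjugation, so

$$\frac1{|\det[(Df^n_\xi)^d-I]|}=J_\xi^{-d}\prod_i\frac1{1-\nu_i^d}=J_\xi^{-d}\sum_{k\ge0}h_k(\nu^d), \tag{9}$$

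where $h_k(\nu^d)$ is the complete symmetric polynomial of degree $k$ in $\nu_1^d,\dots,\nu_N^d$. Accordingly $Z_d=\prod_k\zeta_{dk}$, with $\zeta_{dk}$ built from the $k$-th term of (9).

We have $|h_k(\nu^d)|\le(k+1)^Ne^{-\kappa dkn}$. By (4), the product over $k\ge k_0$ is therefore holomorphic and zero-free for $|y|<e^{d(\sigma_d+\kappa k_0)}$. Equation (4) also shows that $(1-ye^{-d\sigma_d})\zeta_{d0}(y)$ is holomorphic and zero-free in a disc of radius greater than $e^{d\sigma_d}$. It remains to prove that each $\zeta_{dk}$ is meromorphic.

We use Theorem 2.2 of Baladi and Tsujii [8], whose $C^\infty$ case reads as follows. Let $F$ be a $C^\infty$ diffeomorphism with a compact, isolated, transitive hyperbolic set $\Omega$, and let $V$ be a $C^\infty$ linear cocycle over $F$ on a vector bundle near $\Omega$. Then

$$\exp\Big[-\sum_{n\ge1}\frac{y^n}{n}\sum_{\xi\in\Omega,\;F^n\xi=\xi}\frac{\mathrm{tr}\,V^n_\xi}{|\det(I-DF^n_\xi)|}\Big] \tag{10}$$

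extends to an entire function.

The unstable Jacobian is in general not smooth, and we remedy this by a known lifting device [13]. Let $F$ be the map induced by $f$ on the bundle of $N_u$-dimensional subspaces $E$ of the tangent spaces $\mathcal T$. Let $\Omega$ be the set of unstable subspaces. The map $F$ contracts the fibres near $\Omega$, so $\Omega$ is a hyperbolic attractor, on which $F$ is conjugate to $f$.

On the lifted space the bundles $E^*$ and $\mathcal T/E$ are smooth, and $Df$ acts on them. Its eigenvalues around a periodic orbit are the two groups of the $\nu_i$. The tangent space to a fibre is $E^*\otimes\mathcal T/E$. Hence

$$|\det(I-DF^n_\xi)|=J_\xi\,\Delta(\nu),\qquad \Delta(\nu)=\prod_i(1-\nu_i)\prod_{i\le N_u<j}(1-\nu_i\nu_j).$$

The $k$-th term of (9) is thus $J_\xi^{1-d}\Delta(\nu)h_k(\nu^d)/|\det(I-DF^n_\xi)|$.

The factor $J_\xi^{1-d}$ is the product along the orbit of the smooth positive function $|\det(Df|_E)|^{1-d}$. The polynomial $\Delta(\nu)h_k(\nu^d)$ has integer coefficients and is symmetric in each group of variables. It is therefore an integer combination of products of elementary symmetric polynomials of the two groups. These products are traces on tensor products of exterior powers of $E^*$ and $\mathcal T/E$. So $\zeta_{dk}$ is a finite product of integer powers of functions (10). ∎

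Let us say that a sequence $a(n)$ has an *exponential expansion* if there are distinct nonzero numbers $\eta_j$, finitely many or tending to zero, and constants $a_j$, such that for every $\rho>0$

$$a(n)=\sum_{|\eta_j|\ge\rho}a_j\eta_j^n+O(\theta^n)\quad\text{with some }\theta<\rho . \tag{11}$$

This property survives linear combinations and the substitution $n\to mn$. By Lemma 1 every $\tau_d$ has it, because $\sum_n\tau_d(n)y^n=yZ_d'/Z_d$ is meromorphic with only simple poles. In particular no powers of $n$ occur in (11), even when the underlying operators have Jordan blocks. This makes the following separation possible.

**Lemma 2.** *Let $a$ and $b$ have exponential expansions, that of $b$ having terms $b_j\eta_j^n$. Suppose that $q\,a(q)+b(q)=O(\rho_0^q)$ as $q\to\infty$ through the primes. Then $\sum_{|\eta_j|=\rho}b_j\eta_j=0$ for every $\rho>\rho_0$.*

*Proof.* Consider first a finite sum $\phi(n)=\sum_ju_je^{2\pi i\vartheta_jn}$, with real $\vartheta_j$, that tends to zero along the primes. Let $Q$ be a common denominator of those differences $\vartheta_j-\vartheta_k$ that are rational. We claim that $\phi(n)=0$ for all $n$ coprime to $Q$.

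Fix a residue class coprime to $Q$. On this class, terms whose frequencies differ by a rational number can be merged. This leaves $\phi(n)=\sum_ju'_je^{2\pi i\vartheta'_jn}$ with all differences of frequencies irrational.

By Vinogradov's theorem [14], the mean of $e^{2\pi i\vartheta q}$ over the primes $q\le Y$ tends to zero as $Y\to\infty$ for every irrational $\vartheta$. The same holds for the primes in our class. Indeed, they form a positive fraction of all primes, and expanding the indicator of the class in additive characters only shifts $\vartheta$ by rationals. The mean of $|\phi(q)|^2$ over these primes therefore tends to $\sum_j|u'_j|^2$. So all $u'_j$ vanish, which proves the claim. In particular, $\phi$ vanishes at all large primes and at $n=1$.

Now collect the terms of modulus $\rho$ in the expansions of $a$ and $b$ as $\rho^n\phi_\rho(n)$ and $\rho^n\psi_\rho(n)$. Go through the finitely many moduli $\rho>\rho_0$ that occur, in decreasing order. If the terms of larger modulus vanish at all large primes, the hypothesis gives $q\phi_\rho(q)+\psi_\rho(q)\to0$. Since $\psi_\rho$ is bounded, $\phi_\rho(q)\to0$, and so $\phi_\rho$ vanishes at large primes. Then $\psi_\rho(q)\to0$, and so $\psi_\rho$ vanishes at large primes and at $1$. This continues the induction and proves the lemma. ∎

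We can now answer the question. A symplectic Anosov map of the two-torus is topologically conjugate to a linear one [15]. It therefore has a fixed point, and its unstable direction is orientable. Put $\epsilon=1$ if the map preserves this orientation and $\epsilon=-1$ otherwise. The multiplier of $p$, that is, the expanding eigenvalue of $M_p$, is then $\Lambda_p=\epsilon^{T_p}e^{\lambda_pT_p}$, where $\lambda_p$ is the Lyapunov exponent of the orbit.

**Theorem 1.** *Let $f$ and $g$ be $C^\infty$ volume-preserving Anosov maps whose form factors satisfy*

$$K_f(n)-K_g(n)=O(e^{-\Gamma n}). \tag{12}$$

*(I) If (12) holds for every $\Gamma$, as it does when $K_f(n)=K_g(n)$ for all large $n$, then $K_f(n)=K_g(n)$ for all $n\ge1$.*

*(II) If in addition $f$ and $g$ are symplectic maps of the two-torus, then they have the same number of primitive orbits with any given period and multiplier.*

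*(III) For symplectic maps of the two-torus with equal signs $\epsilon$, a single value of $\Gamma$ in (12) gives the conclusion of (II) for all orbits with $\lambda_p<\Gamma$.*

*Proof.* Fix $m\ge1$. For positive integers $t$ define

$$A_m(t)=m\sum_{d|m}d\,c_d\,\tau_d(tm/d),\qquad B_m(t)=\sum_{T_p|m}T_p^2\,w_p(tm/T_p).$$

For a prime $q$ not dividing $m$ we claim that

$$K(mq)=q\,[A_m(q)-B_m(q)]+B_m(q). \tag{13}$$

To see this, take an orbit with $T_p|mq$ and put $r=mq/T_p$. By (6) and (7), the coefficient of $w_p(r)$ in $qA_m(q)$ is $mqT_p/\gcd(m,r)$. If $q|T_p$, then $r|m$ and the coefficient is $T_p^2$. Otherwise $T_p|m$ and $\gcd(m,r)=m/T_p$, so the coefficient is $qT_p^2$. Thus $qA_m(q)=K(mq)+(q-1)B_m(q)$, which is (13).

The sequence $A_m$ has an exponential expansion by Lemma 1. So does $B_m$: it involves finitely many orbits, and (9) expands it in a series that converges absolutely for every $t\ge1$. Subtract the identities (13) for $f$ and $g$, and apply Lemma 2 with $b=B^f_m-B^g_m$ and $\rho_0=e^{-\Gamma m}$. If $\Gamma$ is arbitrary, the terms of each modulus in the series for $b(1)$ add up to zero. Since $B_m(1)=K(m)$, this proves (I).

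On the two-torus, for odd $t$,

$$B_m(t)=\sum_{T_p|m}T_p^2\sum_{k\ge1}k\,\epsilon^{m(k-1)}e^{-ktm\lambda_p}. \tag{14}$$

As large primes are odd, we may use the right side of (14) in place of $B_m$ when forming $b$. Its bases $\eta_j$ are positive, so there is only one of each modulus. Lemma 2 then says that, for every $\lambda<\Gamma$, the coefficient of $e^{-tm\lambda}$ is the same for $f$ and $g$. This coefficient is

$$\sum_{k\ge1}k\,\epsilon^{m(k-1)}\,W(m,\lambda/k),\qquad W(m,\lambda)=\sum_{T_p|m,\;\lambda_p=\lambda}T_p^2 . \tag{15}$$

Suppose that the two signs are equal. For fixed $m$, only finitely many $\lambda$ have $W(m,\lambda)\neq0$. If $W_f(m,\lambda)\ne W_g(m,\lambda)$ for some $\lambda<\Gamma$, the coefficients (15) would differ at the smallest such $\lambda$. Hence $W_f(m,\lambda)=W_g(m,\lambda)$ for all $m$ and all $\lambda<\Gamma$. Möbius inversion in $m$ isolates the orbits of period exactly $m$, and (III) follows.

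For (II) it remains to exclude $\epsilon_f=1$, $\epsilon_g=-1$. With $m=1$ and $\Gamma$ arbitrary, the two series (14) would agree term by term, and hence for all real $t>0$. Summing them gives

$$\sum_{\mathrm{Fix}\,f}\sinh^{-2}(t\lambda_p/2)=\sum_{\mathrm{Fix}\,g}\cosh^{-2}(t\lambda_p/2).$$

As $t\to0$ the left side diverges and the right side stays bounded, which is a contradiction. ∎

The converse of (II) is immediate from (1). On the two-torus, then, the form factor and the unlabelled list of pairs $(T_p,\Lambda_p)$ are equivalent data. The mechanism is visible in (13). The long orbits enter only through the term carrying the factor $q$, while the repetitions of the short ones leave a term without it.

The function $\mathcal D(s)$ contains the same data, since the Fourier coefficients of $\ln[\,|1-e^{is}|^2\mathcal D(s)]$ are $(K(n)-n)/n^2$ for $n\ge1$. These are uniqueness statements. They require exponential accuracy and do not amount to a practical inversion scheme.

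**Corollary.** *A $C^\infty$ symplectic Anosov map of the two-torus whose form factor agrees at all large times with that of a linear symplectic Anosov map of the two-torus is $C^\infty$ conjugate to a linear map. If all members of a $C^1$-continuous path of $C^\infty$ symplectic Anosov maps of the two-torus have the same form factor at large times, they are $C^\infty$ conjugate to one another.*

*Proof.* A topological conjugacy between $C^\infty$ Anosov maps of the two-torus is $C^\infty$ if corresponding periodic orbits have equal eigenvalues [16].

In the first case let $\Lambda$ be the expanding eigenvalue of the given linear map. By (II), all multipliers of $f$ are $\Lambda^{T_p}$. The linear map topologically conjugate to $f$ has the same sign as $f$ and the same number $|2-\Lambda-\Lambda^{-1}|$ of fixed points. Its expanding eigenvalue is therefore $\Lambda$ too.

In the second case structural stability provides the conjugacies and continues each orbit along the path. The multiplier of an orbit varies continuously, and by (II) it stays in a fixed finite set. It is therefore constant. ∎

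Both assertions fail if $K$ is replaced by the PF traces. To show this we use Blaschke products, following the idea of Ref. [9]. For $0\le a<1$ consider the symplectic map

$$f_a(u,v)=(\Phi(u)-v,\;u),\qquad e^{2\pi i\Phi(u)}=e^{6\pi iu}\,\frac{e^{2\pi iu}-a}{1-ae^{2\pi iu}} . \tag{16}$$

Here $\Phi'(u)=3+(1-a^2)/|1-ae^{2\pi iu}|^2>3$. The cones $|\delta u|\ge|\delta v|$ and $|\delta u|\le|\delta v|$ are thus strictly invariant and expanded under $f_a$ and its inverse respectively, and $f_a$ is Anosov. Its most unstable fixed point is the origin, where $\Lambda+\Lambda^{-1}=3+(1+a)/(1-a)$. By Theorem 1, different values of $a$ give form factors that differ at arbitrarily large times.

Yet $\tau_1(n)=1$ for all $n$ and $a$. Consider the self-map $\Psi$ of the $2n$-torus with components $f_a(\xi_j)-\xi_{j+1}$, where $j$ is taken modulo $n$. Compose it with the character having indices $(m_j,l_j)$ and integrate. The integrals over the $v_j$ force $l_{j-1}=-m_j$, and what remains is

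$$\prod_j\int_0^1e^{2\pi i[m_j\Phi(u)-(m_{j-1}+m_{j+1})u]}\,du .$$

The function $e^{2\pi im\Phi}$ contains only harmonics of absolute order at least $3|m|$. The factor with the largest $|m_j|$ therefore vanishes unless the character is trivial. So $\Psi$ preserves Lebesgue measure. Its zeros are the fixed points of $f_a^n$, and its Jacobian there has modulus $|\det(Df_a^n-I)|\neq0$. Evaluating the image density at zero gives $\tau_1(n)=1$. Thus $Z=1/(1-x)$ for the whole family, and the PF approximation predicts the exact ramp $K(n)=n$.

We next describe the singularities of $\tilde Z$. Möbius inversion is the classical route to natural boundaries of sums and products over primes [17]. The difficulty is to exclude cancellations between the factors of (8), most of whose zeros and poles are unknown. The denominators of the $c_d$ settle this.

**Theorem 2.** *Let $f$ be a $C^\infty$ volume-preserving Anosov map in any dimension.*

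*(I) The function $\tilde Z'/\tilde Z$ is meromorphic for $|x|<e^\chi$, with simple poles and rational residues. For every prime $q$ and every $q$-th root of unity $\omega$, the residue at $\omega e^{\sigma_q}$ has denominator divisible by $q^2$. These points are branch points of $\tilde Z$, and no positive integer power of $\tilde Z$ is meromorphic in the disc.*

*(II) The circle $|x|=e^\chi$ is a natural boundary: neither $\tilde Z'/\tilde Z$ nor $\sum_nK(n)x^n$ continues meromorphically across any of its points.*

*(III) Let $e^{-\gamma}$ be the largest modulus of a PF eigenvalue other than $1$, with $\gamma=\infty$ if there is none. Then*

$$\limsup_{n\to\infty}|K(n)/n-1|^{1/n}=e^{-\min(\gamma,\sigma_2)} . \tag{17}$$

*Moreover, for every trace class operator $G$,*

$$\limsup_{n\to\infty}|K(n)/n-\mathrm{tr}\,G^n|^{1/n}\ge e^{-\sigma_2}\ge e^{-H_{KS}/2}. \tag{18}$$

*Proof.* Fix $d_0$. For $d\ge d_0$, Eqs. (4), (5) and (9) and the bound $J_\xi\ge e^{n\chi}$ give

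$$\tau_d(n)\le C\,e^{-(d-d_0)n\chi}\sum_\xi J_\xi^{-d_0}\le C'e^{-dn\sigma_{d_0}},$$

with constants independent of $d$ and $n$. As $|c_d|\le1$, the factors of (8) with $d\ge d_0$ have a holomorphic, zero-free product for $|x|<e^{\sigma_{d_0}}$. Lemma 1 applies to the finitely many other factors. Letting $d_0$ grow, we find that $\tilde Z'/\tilde Z$ is meromorphic for $|x|<e^\chi$. Its poles are simple, and its residue at $x_0\neq0$ is the finite sum $\sum_dc_dk_d$, where the integer $k_d$ is the order of $Z_d$ at $x_0^d$.

At $x_0=\omega e^{\sigma_q}$ we have $k_q=-1$ by Lemma 1. For $d>q$ we have $k_d=0$, because $\sigma_d>\sigma_q$. The residue is

$$\frac{q-1}{q^2}+\sum_{d<q}c_dk_d . \tag{19}$$

The last sum has denominator coprime to $q$, whatever the integers $k_d$ may be. This proves (I).

As $q\to\infty$ the points $\omega e^{\sigma_q}$ accumulate at every point of the circle $|x|=e^\chi$. They are poles of $\tilde Z'/\tilde Z$, and double poles of $\sum_nK(n)x^n=(x\,d/dx)^2\ln\tilde Z$. This proves (II).

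For $|x|<e^{\sigma_2}$ the ratio $\tilde Z/Z$ is holomorphic and zero-free. In that disc the poles of

$$\sum_n\,[K(n)/n-1]\,x^n=x\tilde Z'/\tilde Z-x/(1-x)$$

are therefore the inverse PF eigenvalues other than $1$. By (19) there is also a pole at $e^{\sigma_2}$. This fixes the radius of convergence and gives (17). Finally, if the first inequality in (18) failed, $\tilde Z(x)\det(I-xG)$ would be holomorphic in a disc of radius greater than $e^{\sigma_2}$. Then $\tilde Z$ would be meromorphic there, contrary to (I). The second inequality is (5). ∎

Taking for $G$ the diffusion propagator of a grain, we see that none of these maps has exactly the form factor $n\,\mathrm{tr}\,G^n$ of a disordered system. However large the PF gap, the diagonal sum cannot approach the ramp at a rate above half the Kolmogorov-Sinai entropy. For the maps (16) the gap is infinite and the rate is exactly $\sigma_2$. Note also that every orbit has $\lambda_p\ge\chi$. The terms used in Theorem 1 thus belong to scales at or beyond the natural boundary, which the restriction to times $mq$ makes accessible.

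Part of this picture carries over to flows. We replace $x^{rT_p}$ in (2) by $e^{zrT_p}$, and define $\sigma_d$ and $\chi$ by (3), per unit time. The relations (5) hold for the same reasons as before [11].

**Theorem 3.** *(I) For a $C^\infty$ volume-preserving Anosov flow on a compact connected manifold, $\tilde Z/Z$ is holomorphic and zero-free for $\Re z<\sigma_2$. Near $\sigma_2$ it equals $(\sigma_2-z)^{1/4}$ times a holomorphic, zero-free function, and $\tilde Z$ has a branch point there.*

*(II) For the geodesic flow on a compact orientable surface of curvature $-1$, the function $\tilde Z'/\tilde Z$ is meromorphic for $\Re z<\chi=1$, and the line $\Re z=1$ is its natural boundary.*

*Proof.* Put $t_p=e^{zT_p}/J_p$, where $J_p\ge e^{\chi T_p}$ is the unstable Jacobian of $p$. The product $\prod_p(1-t_p^d)^{-1}$ converges absolutely for $\Re z<\sigma_d$, and it continues to a neighbourhood of $\sigma_d$ with a simple pole there [12]. Also $e^{zrT_p}w_p(r)=t_p^r[1+O(e^{-\kappa rT_p})]$.

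In $\ln(\tilde Z/Z)$ the terms with $r=1$ cancel, and those with $r=2$ have weight $-1/4$. Hence

$$\ln(\tilde Z/Z)=\tfrac14\sum_p\ln(1-t_p^2)+\sum_pO\big(|t_p|^2e^{-2\kappa T_p}+|t_p|^3\big).$$

The last sum converges locally uniformly for $\Re z<\min(\sigma_2+\kappa,\sigma_3)$ and is holomorphic there. Since $Z$ is meromorphic in the plane [18], (I) follows.

On a hyperbolic surface $w_p(r)=\sum_{k\ge1}k\,e^{-krT_p}$, so (7) gives

$$\tilde Z(z)=\prod_{k,d\ge1}\zeta\big(d(k-z)\big)^{kc_d},\qquad\zeta(w)=\prod_p\frac1{1-e^{-wT_p}}=\frac{Z_S(w+1)}{Z_S(w)} .$$

Here $Z_S$ is the Selberg zeta function. It is entire and has no zeros for $\Re w>1$. Its non-real zeros are the points $\frac12\pm ir_j$, where $\frac14+r_j^2$ runs over the Laplace eigenvalues above $\frac14$ [19].

Since $\ln\zeta(w)$ decays exponentially as $\Re w\to\infty$, on any compact subset of $\Re z<1$ all but finitely many factors have a holomorphic, zero-free product. This gives the continuation. The factors with $k\ge2$ are regular and nonzero in the whole half-plane. The factor with $k=1$ and a given $d$ has its non-real singularities at

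$$z=1-\frac1{2d}\pm\frac{ir_j}{d}. \tag{20}$$

The real part determines $d$, and $c_d\ne0$, so each of these points is a pole of $\tilde Z'/\tilde Z$. Given $y>0$, let $j\to\infty$ and take $d=\lceil r_j/y\rceil$. The points (20) then tend to $1\pm iy$, which proves (II). ∎

In conclusion, the repetitions that distinguish $\tilde Z$ from $Z$ are exponentially small at long times, but for $C^\infty$ symplectic Anosov maps of the two-torus they carry the complete list of periods and multipliers. For $C^\infty$ volume-preserving Anosov maps in every dimension they tie the short times to the long ones, and they prevent $1/\tilde Z$ from being a Fredholm determinant. We have not recovered individual monodromy matrices in dimension above two. Nor have we proved the natural boundary for a general Anosov flow. There the roots of unity used in Theorem 2 are not available, and our argument would need information about the resonances of the weighted flows at high frequency.

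---

[1] B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP **64**, 127 (1986); N. Argaman, Y. Imry and U. Smilansky, Phys. Rev. B **47**, 4440 (1993).

[2] J. H. Hannay and A. M. Ozorio de Almeida, J. Phys. A **17**, 3429 (1984); M. V. Berry, Proc. R. Soc. London A **400**, 229 (1985).

[3] O. Agam, B. L. Altshuler and A. V. Andreev, Phys. Rev. Lett. **75**, 4389 (1995).

[4] E. B. Bogomolny and J. P. Keating, Phys. Rev. Lett. **77**, 1472 (1996).

[5] A. V. Andreev, O. Agam, B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **76**, 3947 (1996).

[6] M. R. Zirnbauer, arXiv:chao-dyn/9812023.

[7] M. Winer and B. Swingle, arXiv:2307.14415.

[8] V. Baladi and M. Tsujii, Contemp. Math. **469**, 29 (2008), arXiv:math/0606434, Theorems 1.5 and 2.2.

[9] J. Slipantschuk, O. F. Bandtlow and W. Just, Nonlinearity **30**, 2667 (2017); arXiv:2211.05925, Theorem 1.3.

[10] J. J. Duistermaat and V. Guillemin, Invent. Math. **29**, 39 (1975); D. Fried, in *Holomorphic Dynamics*, Lecture Notes in Math. **1345** (Springer, 1988), p. 124.

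[11] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Math. **470** (Springer, 1975); R. Bowen and D. Ruelle, Invent. Math. **29**, 181 (1975).

[12] D. Ruelle, Bull. Amer. Math. Soc. **82**, 153 (1976); W. Parry and M. Pollicott, Astérisque **187–188** (1990).

[13] P. Cvitanović and G. Vattay, Phys. Rev. Lett. **71**, 4138 (1993); F. Faure and M. Tsujii, Invent. Math. **208**, 851 (2017).

[14] I. M. Vinogradov, *The Method of Trigonometrical Sums in the Theory of Numbers* (Interscience, 1954).

[15] J. Franks, Trans. Amer. Math. Soc. **145**, 117 (1969); A. Manning, Amer. J. Math. **96**, 422 (1974).

[16] J. M. Marco and R. Moriyón, Commun. Math. Phys. **109**, 681 (1987); R. de la Llave, Commun. Math. Phys. **109**, 369 (1987); **150**, 289 (1992).

[17] E. Landau and A. Walfisz, Rend. Circ. Mat. Palermo **44**, 82 (1920); T. Estermann, Proc. London Math. Soc. **27**, 435 (1928); N. Kurokawa, Proc. London Math. Soc. **53**, 1 (1986).

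[18] P. Giulietti, C. Liverani and M. Pollicott, Ann. Math. **178**, 687 (2013); S. Dyatlov and M. Zworski, Ann. Sci. Éc. Norm. Supér. **49**, 543 (2016).

[19] D. A. Hejhal, *The Selberg Trace Formula for PSL(2,R)*, Vol. 1, Lecture Notes in Math. **548** (Springer, 1976).
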